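# A Short Proof of the Defense against Poisoning Attacks under Shuffle-DP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model of differential privacy (DP), one corrupted user can ruin an estimate by flooding the shuffler. Wang et al. (SIGMOD 2026) showed that, for every union-preserving query, a tree of consistency checks limits the damage of $k$ such users to about $k\log n$ noise terms. Their proof tracks the error level by level, distinguishes where an attack is detected, and identifies the worst placement of the attackers. We prove the same theorem without these steps. The analyzer's output is a sum of one bounded term per tree node, and a user can affect only the terms on its own path. This takes a few lines to verify and gives slightly more: the shift caused by an attack is bounded in every execution, not only with high probability.

## 1 Introduction

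*Differential privacy* [8] limits what a computation reveals about any one participant. In the *shuffle-DP* model [3, 6], users send randomized messages through a shuffler that hides who sent what. The users can then share the work of adding noise, and counts and sums can be estimated almost as accurately as with a trusted curator [10].

### 1.1 Poisoning Attack

Anonymity also protects a user who cheats. Such a user can withhold its share of the noise, or add messages that move the estimate arbitrarily far. Wang et al. [15] address both attacks with the *Optimized Hierarchical Shuffle-DP* (OHSDP) protocol. It arranges groups of users in a binary tree and runs a given shuffle-DP protocol in every group. An estimate that disagrees with those of its two subgroups is discarded and rebuilt from them.

Their main result [15, Theorem 4.4] covers $k$ corrupted users, and its proof builds on their single-attacker analyses. It solves one error recurrence for an undetected attacker and another for each level at which detection can first occur. It then compares the solutions, argues that attackers do most harm when spread apart, and treats separately the top levels where their paths merge.

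**Problem Statement.** *Can this theorem be proved without determining which checks fail or which attack is worst?*

### 1.2 Our Results

It can. We compare the attacked execution with an honest one, and ask only how far the analyzer's output can move.

- We show that one user can move the output by at most a fixed amount $\Delta$, whatever anybody sends (Lemma 4.1). The proof is a telescoping sum. It involves neither probability nor the true answer.
- In an honest execution, with high probability, every check passes. These two facts give the error bound of [15, Theorem 4.4]. We prove that theorem, including its privacy and communication claims, as Theorem 4.2.

We use no result of [15], but we work in its model, whose assumptions are spelled out in Section 2. Two of its conventions are needed for the theorem to be true, as Section 4.3 shows. The constant hidden in our error bound is slightly larger: essentially 6, where the calculation in [15] gives 4.

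### 1.3 Related Work

The protocol and the theorem are due to Wang et al. [15], and theirs is the only earlier proof we know. That proof already uses the fact that one merge of two groups adds at most one threshold to the error. Chan, Shi, and Song [4] earlier used a binary tree of user groups to tolerate users who fail to report. Privacy against users who withhold noise was formalized by Balcer et al. [2], who also noted that injected messages are post-processing.

Bounding the influence of one participant is a classical idea in robust statistics [11]. It is a standard way to measure manipulation under local-DP [5] and shuffle-DP [1, 7]. Writing a quantity as a sum of truncated increments between scales is familiar from chaining arguments. Our contribution is to observe that the detection and recovery procedure of [15] computes exactly such a sum. Other recent defenses treat particular estimation tasks [12] or give the shuffler additional abilities [13].

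## 2 Preliminary

### 2.1 Notation

User $i$ holds $x_i\in\mathcal X$, and $D=\{x_1,\dots,x_n\}$. A vector-valued query $Q$ is *union-preserving* if $Q(D_1\uplus D_2)=Q(D_1)+Q(D_2)$ for all multisets $D_1,D_2$. We fix an $\ell_p$ norm $\|\cdot\|$ and take logarithms to base 2.

Let $\mathrm{Range}(Q,m)$ be the set of values of $Q$ on datasets of size $m$, and let $\gamma(Q,m)$ be its diameter. Repeating each of two datasets $k$ times multiplies the difference of their answers by $k$, so
$$k\,\gamma(Q,m)\le\gamma(Q,km).\tag{1}$$

A *default value* for size $m$ is a vector $c$ within distance $\gamma(Q,m)$ of every point of $\mathrm{Range}(Q,m)$. Any point of the range is one. Wang et al. take $c=0$. This qualifies for all four of their queries: bit counting, summation, and, in $\ell_\infty$, frequency estimation and range counting.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for every event $Y$ and all $D,D'$ that differ in one user's input.

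**Lemma 2.1** (Post Processing and Composition [9]). *A randomized function of the output of an $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon,\delta)$-DP. The joint output of independent $(\varepsilon_j,\delta_j)$-DP mechanisms is $(\sum_j\varepsilon_j,\sum_j\delta_j)$-DP.*

### 2.3 Shuffle-DP

We are given a base protocol for $Q$. Each of $m$ users runs a randomizer $\mathcal R(x_i;\varepsilon,\delta,m)$, and the shuffled messages are $(\varepsilon,\delta)$-DP. An analyzer $\mathcal A$ maps any collection of messages to an estimate.

When all $m$ users are honest, the error is at most $\mathrm{Error}(\varepsilon,\delta,\beta)$ with probability at least $1-\beta$. As in [15], this bound does not depend on $m$. A user sends at most $\mathrm{Msg}(\varepsilon,\delta,m)$ messages in expectation. Each has at most $\mathrm{Bit}(\varepsilon,\delta,U,m)$ bits, where $U$ is the domain size.

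To put explicit bounds into $O(\cdot)$ form, we use the same *scaling conventions* as [15]. The three functions grow by at most a constant factor when $\varepsilon,\delta,\beta$ are increased or divided by a constant. Enlarging a group, up to size $n$, increases $\mathrm{Msg}$ and $\mathrm{Bit}+\log n$ by at most a constant factor.

### 2.4 Poisoning Attacks

An unknown set $K$ of $k\le\hat k$ users is corrupted, where $\hat k$ is public. These users may send any number of arbitrary messages, even after seeing the shuffled honest messages. Privacy is required for the inputs of the honest users. The model of [15] has two further ingredients.

*Group access.* Each group has its own shuffler, which only its members can use. This costs an $O(\log n)$-bit identifier per message [15, Section 3].

*Noise compensation.* A group of size $m$ makes up for withheld noise by scaling its budget by $\rho=1-\hat k/m$. That is, the shuffled messages of at least $m-\hat k$ members running $\mathcal R(\cdot\,;\rho\varepsilon,\rho\delta,m)$ are assumed to be $(\varepsilon,\delta)$-DP [15, Sections 2.4.2 and 4.3.2]. Only the privacy claim uses this assumption.

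## 3 A Straw-man Solution

The idea is easiest to see in the straw-man protocol of [15], where every user forms a group alone. Let $\theta=\mathrm{Error}(\varepsilon,\delta,\beta/n)$. The analyzer replaces each estimate farther than $\theta$ from $\mathrm{Range}(Q,1)$ by a default value, and adds the $n$ results.

If everyone is honest, then with probability at least $1-\beta$ nothing is replaced and the error is at most $n\theta$. A corrupted user controls one summand, which always lies in a set of diameter at most $\gamma(Q,1)+2\theta$. So each attacker adds at most that much error.

The hierarchical analyzer looks different, because one failed check invalidates every group above it. We show next that it, too, adds up bounded terms.

## 4 Methodology

### 4.1 Hierarchical Shuffle-DP Protocol

We recall OHSDP from [15]. Fix a leaf size $\lambda\ge2\hat k$ with $n/\lambda$ a power of two (see Section 4.3 for rounding). Split the users into groups of size $\lambda$, and build a complete binary tree with these groups as leaves. Each node stands for the users below it. The levels are $r=1,\dots,L$, where $L=\log(n/\lambda)+1$, and a group at level $r$ has $m_r=2^{r-1}\lambda$ users.

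The root receives the budget $(\varepsilon_L,\delta_L,\beta_L)=(\varepsilon/2,\delta/2,\beta/2)$. For $r<L$, set
$$(\varepsilon_r,\delta_r,\beta_r)=\Big(\frac{\varepsilon}{2(L-1)},\ \frac{\delta}{2(L-1)},\ \frac{\beta}{2(2n/\lambda-2)}\Big).$$
The privacy budgets thus total at most $(\varepsilon,\delta)$ along a leaf-to-root path, and the failure probabilities total at most $\beta$ over all nodes. Define
$$\rho_r=1-\hat k/m_r\ge\tfrac12,\qquad\theta_r=\mathrm{Error}(\rho_r\varepsilon_r,\rho_r\delta_r,\beta_r),\qquad\tau_r=\theta_r+2\theta_{r-1}\quad(r\ge2).$$

**Randomizer.** For each level $r$, user $i$ runs $\mathcal R(x_i;\rho_r\varepsilon_r,\rho_r\delta_r,m_r)$ with fresh coins and sends the result to the shuffler of its level-$r$ group.

**Analyzer.** Applying $\mathcal A$ to the messages of each node $v$ gives an estimate $y_v$. Let $c$ be a default value for size $\lambda$. The analyzer works from the leaves upward.

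- *Detection.* A leaf $v$ is valid if $y_v$ is within $\theta_1$ of $\mathrm{Range}(Q,\lambda)$. A node $v$ at level $r\ge2$ with children $u,w$ is valid if both children are valid and $\|y_v-y_u-y_w\|\le\tau_r$.
- *Recovery.* A valid node gets the value $z_v=y_v$. An invalid leaf gets $z_v=c$, and an invalid internal node gets $z_v=z_u+z_w$.

The output is $F(y)=z_{\mathrm{root}}$, a deterministic function of the array $y=(y_v)_v$.

### 4.2 Analysis

**Lemma 4.1** (Bounded Influence). *Let $K$ be a set of $k$ users. If two arrays $y,y'$ agree at every node whose group is disjoint from $K$, then*
$$\|F(y)-F(y')\|\le k\Delta,\qquad\text{where }\ \Delta=\gamma(Q,\lambda)+2\theta_1+2\sum_{r=2}^L\tau_r.$$

*Proof.* Put $t_v=z_v$ at a leaf, and $t_v=z_v-z_u-z_w$ at a node with children $u,w$. The sum of these terms telescopes:
$$F(y)=\sum_v t_v.$$

At a leaf, $t_v$ is either $c$ or a point within $\theta_1$ of $\mathrm{Range}(Q,\lambda)$. So passing from $y$ to $y'$ changes it by at most $\gamma(Q,\lambda)+2\theta_1$.

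At level $r\ge2$, an invalid node has $t_v=0$. A valid node has valid children, so its term is $y_v-y_u-y_w$, which passed the check. Hence $\|t_v\|\le\tau_r$ always, and $t_v$ changes by at most $2\tau_r$.

Finally, $t_v$ depends only on the estimates in the subtree of $v$. It can therefore change only if the group of $v$ meets $K$, and each level has at most $k$ such nodes. Summing over the levels gives $k\Delta$. ∎

**Theorem 4.2.** *Let $Q$ be union-preserving, let $\lambda\ge2\hat k$, and suppose that $k$ users are corrupted, where $1\le k\le\hat k$. Then OHSDP has the following guarantees.*

- *The analyzer's view is $(\varepsilon,\delta)$-DP.*
- *With probability at least $1-\beta$, the error is at most*
$$O\Big(k\log n\cdot\mathrm{Error}\big(\tfrac{\varepsilon}{\log n},\tfrac{\delta}{\log n},\tfrac\beta n\big)\Big)+\gamma(Q,k\lambda).$$
- *An honest user sends $O\big(\log n\cdot\mathrm{Msg}(\frac{\varepsilon}{\log n},\frac{\delta}{\log n},\lambda)\big)$ messages in expectation, of $O\big(\mathrm{Bit}(\frac{\varepsilon}{\log n},\frac{\delta}{\log n},U,\lambda)+\log n\big)$ bits each.*

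*For $k=0$, the same holds with error $O(\mathrm{Error}(\varepsilon,\delta,\beta))$.*

*Proof.* **Privacy.** Fix all inputs except that of one honest user $i$, and let $H_v$ be the shuffled honest messages at node $v$. These are independent. By noise compensation, $H_v$ is $(\varepsilon_r,\delta_r)$-DP when $v$ is the level-$r$ group of $i$. No other $H_v$ depends on $x_i$. The analyzer's view is a post-processing of $(H_v)_v$, so it is $(\varepsilon,\delta)$-DP by Lemma 2.1.

**Utility.** Let $y'$ be the estimates in the actual execution. Let $y$ be the estimates had the corrupted users followed the protocol on their true inputs, with all other coins unchanged. The two arrays agree at every node whose group is disjoint from $K$.

Write $D_v$ for the data in group $v$. By a union bound, with probability at least $1-\beta$ we have $\|y_v-Q(D_v)\|\le\theta_r$ for every level $r$ and every node $v$ on it. Then $y$ passes every check, because $Q(D_v)\in\mathrm{Range}(Q,\lambda)$ at leaves and $Q(D_v)=Q(D_u)+Q(D_w)$ elsewhere. So $F(y)=y_{\mathrm{root}}$, and Lemma 4.1 gives
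$$\|F(y')-Q(D)\|\le\theta_L+k\Delta.\tag{2}$$

For $k=0$, this is $\theta_L=O(\mathrm{Error}(\varepsilon,\delta,\beta))$. For $k\ge1$, it is at most $6kL\max_r\theta_r+\gamma(Q,k\lambda)$ by (1). The stated form follows from the scaling conventions, since
$$L\le\log n+1,\qquad\rho_r\varepsilon_r\ge\frac{\varepsilon}{4\log n},\qquad\rho_r\delta_r\ge\frac{\delta}{4\log n},\qquad\beta_r\ge\frac{\beta}{4n}.\tag{3}$$

**Communication.** An honest user runs $\mathcal R$ exactly $L$ times, with budgets satisfying (3) and group sizes at least $\lambda$. Each message also carries an $O(\log n)$-bit identifier. The scaling conventions give both bounds. ∎

Taking $\lambda=\log n\cdot\log(1/\delta)$ gives Theorem 4.4 of [15], whose single-attacker case is their Theorem 4.3. Taking $\lambda=2\hat k$ gives their Remark 1.

### 4.3 Extension and Remarks

**Other trees.** The proof of Lemma 4.1 works on any tree, with $t_v=z_v-\sum_u z_u$ and $\tau_v=\theta_v+\sum_u\theta_u$, where $u$ ranges over the children of $v$. This covers the remaining cases.

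- The binary tree with $\lambda=\hat k=1$ gives [15, Theorem 4.2]. Here $\rho_1=1$, since an honest user alone in a group needs no compensation.
- The three-level tree of fan-out $\sqrt n$ has $\Delta=\gamma(Q,1)+O(\sqrt n\max_r\theta_r)$, which gives the error bound of [15, Theorem 4.1].
- If $\lambda>2\hat k$ and $n\ge\lambda^2$, no divisibility is needed. Use a balanced binary tree on $\lceil n/\lambda\rceil$ leaves of size $\lambda$ or $\lambda-1$, and define the parameters node by node.

The next two remarks are not part of the proof. They show that two conventions of Section 2 cannot be dropped.

**Remark 1** (The default value). For arbitrary $Q$, one cannot always take $c=0$. Let $Q(D)=\sum_i(x_i+M)$ on bits, and answer it by counting and adding the known offset. The error bound does not depend on $M$, but replacing a flooded leaf by $0$ loses at least $\lambda M$. Choosing $c\in\mathrm{Range}(Q,\lambda)$ makes the theorem correct for every union-preserving query.

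**Remark 2** (Noise compensation). Balcer et al. [2] point out that shuffle-DP alone does not guarantee privacy when users drop out. Scaling the budget does not always repair this, as a variant of the diluted noise of [14] shows.

Let a user with bit $x$ send $x$ copies of a fixed message. With probability $1-(\delta/2)^{1/m}$, it sends $N$ more copies, where $N$ is uniform on $\{1,\dots,\lceil2/\delta\rceil\}$. Among $m$ honest users, nobody adds noise with probability $\delta/2$. Otherwise, changing one bit changes the distribution of the count by at most $\delta/2$ in total variation. So this protocol is $(0,\delta)$-DP.

Now use it in OHSDP, and let $\hat k=\lambda/4$ members of one leaf stay silent. If the other members all hold $0$, that leaf's shuffler is empty with probability $(\rho_1\delta_1/2)^{3/4}\ge(\delta/(8\log n))^{3/4}$. This exceeds $\delta$ for $\delta=n^{-2}$ and large $n$. If one of them holds $1$, the shuffler is never empty. Privacy therefore fails, so any proof needs an assumption of this kind.

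## 5 Application

We illustrate the theorem on two queries for which noise compensation can be verified directly. Let $\varepsilon\le1$, $\delta\le1/n$ and $\beta\le1/2$, and suppose that $\lambda=\log n\cdot\log(1/\delta)$ is even.

**Summation.** For inputs in $\{0,\dots,U\}$, Ghazi et al. [10] give an $(\varepsilon,\delta)$-DP shuffle protocol with error $O(\frac U\varepsilon\log\frac1\beta)$, whose analyzer adds up the messages. In a group of size $m$, run their randomizer calibrated for $m/2$ users.

Any $m/2$ honest users then protect one another, and further messages are post-processing. So noise compensation holds. An honest estimate is the sum of two runs on half-groups, so its error bound grows by only a constant factor. Since $\gamma(Q,m)=mU$, Theorem 4.2 gives error $O(\frac U\varepsilon\log\frac1\beta)$ without attackers, and
$$O\Big(\frac{kU\log^2n}{\varepsilon}\log\frac n\beta\Big)+kU\log n\cdot\log\frac1\delta$$
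with $k$ attackers.

**Bit counting.** This is the case $U=1$, where [10] has $\mathrm{Msg}(\varepsilon,\delta,m)=1+O(\frac{\log(1/\delta)}{\varepsilon m})$ and messages of constant length. For constant $\varepsilon$, an honest user of OHSDP sends $O(\log n)$ messages in expectation, of $O(\log n)$ bits each.

## 6 Conclusion

The analyzer of Wang et al. adds one bounded term per node, and each user influences only one path of these terms. Their theorem follows from this fact and a union bound for the honest execution. Inequality (2) also separates the two sources of error: the noise of one run over all users, and at most $\Delta$ for each attacker. Lemma 4.1 holds for arbitrary nonnegative thresholds, so any sharper analysis of honest executions immediately improves the guarantee under attack.
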